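\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of a Corrected Guarantee for Random Feature Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
SEED-MAX, due to Omidi, Seyfe and Valaee, prunes random features by maximizing
second differences of empirical risks on successively finer grids. Its main
guarantee states that, under a Glivenko--Cantelli condition and a concavity
condition, the final interval contains the most parsimonious model index with
probability tending to one. We show that this statement cannot be proved at
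full strength: its concavity condition is unsatisfiable if read literally, and
under the natural reading the success probability can tend to zero. We then
prove the claimed probability bound in two corrected forms. The first keeps the
algorithm and imposes concavity on the grids that it searches. The second keeps
the hypotheses and changes the score given to a segment. Both follow from one
chain of inequalities and a short deterministic induction, with no union bound
and no conditioning between layers. The proof also covers the ridge penalty and
a feature ranking learned from the training sample.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Learning with \emph{weighted sums of random kitchen sinks} (W-RKS)
\cite{rahimi} consists of drawing many features at random and fitting only the
linear layer above them. Many of these features can usually be discarded after
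training, and one would like to know how many must be kept.

Hajiani and Seyfe \cite{hajiani} studied such questions for nested models. They
locate the smallest model of minimum risk by comparing differences of empirical
risks with a vanishing threshold. Building on that work, Omidi, Seyfe and
Valaee \cite{omidi} proposed \emph{successive empirical excess risk difference
maximization} (SEED-MAX), a coarse-to-fine search that needs no threshold.
Their Theorem~2 asserts that, with $s$ segments and $t$ layers, the search
succeeds with probability at least $1-24(s-2)t\delta$ once the sample is large.
The argument uses two lemmas, two propositions, a union bound within each layer
and a Markov chain across layers. We know of no other proof or correction.

How little is needed to prove such a guarantee? The probabilistic part needs
very little. Only finitely many scores can ever be compared, so on a single
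event of probability tending to one, every decision of the search is also
optimal for the population risks. What remains is deterministic, and it shows
that the statement in \cite{omidi} has to be amended. The contributions of this
paper are the following.

\begin{itemize}
\item We disprove \cite[Theorem~2]{omidi}, under the natural reading of its
hypothesis, for every $s\ge3$ and $t\ge1$ (Proposition~\ref{prop:counter}).
What we prove is therefore a correction of that theorem, not its printed form.
\item For the unchanged algorithm, we prove the claimed probability bound from
the property of the population risks on which the original argument relies
(Theorem~\ref{thm:main}(a)). Up to ties, this property is also necessary.
\item Under the unchanged hypotheses, we obtain the claimed probability and
resolution for a modified search (Theorem~\ref{thm:main}(b) and
Corollary~\ref{cor:verbatim}), provided the requested resolution exceeds two
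features.
\end{itemize}

The tools are classical. The comparison of empirical and population minima is
the usual uniform convergence argument \cite[Chapter~4]{shalev}, which also
underlies \cite[Lemma~2]{omidi}. The stability of a maximizer over a finite set
is standard in discrete parameter estimation \cite{choirat}. Shrinking an
interval around the peak of a unimodal function is the idea of Kiefer's search
\cite{kiefer}, and is applied to change points in \cite{kovacs}. No result from
these works is assumed below.

Section~\ref{sec:models} sets up the nested models, and
Section~\ref{sec:search} describes the search. Section~\ref{sec:analysis}
states the corrected guarantee, Section~\ref{sec:counter} gives the
counterexample, and Section~\ref{sec:conclusion} concludes. The proof of the
guarantee is in \ref{app:proof}.

\subsection{Notations}
Vectors and matrices are printed in bold, and $[K]=\{1,\dots,K\}$. Intervals
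consist of integers, so $(l,u]=\{l+1,\dots,u\}$ has length $u-l$. We write
$\lVert\cdot\rVert$ for the Euclidean norm and $\lVert\cdot\rVert_F$ for the
Frobenius norm. All limits are taken as the sample size $N$ tends to infinity.

\section{Sequentially Nested Models of Random Features}\label{sec:models}
We work in the setting of \cite{omidi}. Fix the drawn features
$\boldsymbol\phi=(\phi_1,\dots,\phi_K)^T$, with values in $[-1,1]$, and let
$\mathcal F$ consist of the predictors
$\boldsymbol g=\boldsymbol W\boldsymbol\phi$ with
$\boldsymbol W\in\mathbb R^{J\times K}$. For a loss $\ell\ge0$ and an i.i.d.\
sample $(\boldsymbol x_n,\boldsymbol y_n)_{n=1}^N$, put
\[
R[\boldsymbol g]:=\mathbb E\,\ell(\boldsymbol g(\boldsymbol x),\boldsymbol y),
\qquad
\hat R[\boldsymbol g]:=\frac1N\sum_{n=1}^N
\ell(\boldsymbol g(\boldsymbol x_n),\boldsymbol y_n).
\]

\begin{definition}[Glivenko--Cantelli (GC) Condition]
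The GC condition holds if
$\epsilon_N:=\sup_{\boldsymbol g\in\mathcal F}
|\hat R[\boldsymbol g]-R[\boldsymbol g]|$ tends to zero in probability.
\end{definition}

Given a ranking of the features, let $\mathcal G_k$ consist of the predictors
that use only the first $k$ of them. Then
$\mathcal G_1\subseteq\dots\subseteq\mathcal G_K=\mathcal F$, so the GC
condition is equivalent to the assumption, made in \cite{omidi}, that the loss
class of every $\mathcal G_k$ is Glivenko--Cantelli. Over $\mathcal G_k$, let
$\boldsymbol g_k^*$ minimize $R[\boldsymbol g]$, and let
$\hat{\boldsymbol g}_k$ minimize
$\hat R[\boldsymbol g]+\frac\lambda N\lVert\boldsymbol W\rVert_F^2$, where
$\lambda\ge0$ is fixed. As in \cite{omidi}, these minimizers are assumed to
exist. Write
\[
R_k:=R[\boldsymbol g_k^*],\qquad
\hat R_k:=\hat R[\hat{\boldsymbol g}_k],\qquad
k^*:=\min\{k:R_k=R_K\},
\]
with $R_{K+1}:=R_K$ and $\hat R_{K+1}:=\hat R_K$, and set
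\[
\Delta R_k:=R_k-R_{k+1},\qquad \Delta^2R_k:=\Delta R_{k-1}-\Delta R_k .
\]
The sequence $R_k$ is non-increasing, and is constant from the \emph{most
parsimonious index} $k^*$ onward. We keep the standing assumption
$2\le k^*\le K-1$ of \cite[Section~4]{omidi}.

SEED-MAX ranks the features by decreasing norm of their fitted weights in
$\hat{\boldsymbol g}_K$, although the analysis in \cite{omidi} treats the
ranking as fixed. We allow any ranking, fixed or learned. For a learned
ranking, $R_k$ and $k^*$ are random, but have only finitely many possible
values.

\begin{definition}[Strict Midpoint Concavity]\label{def:concave}
A sequence $z_1,\dots,z_\kappa$ is strictly midpoint concave if
$z_i+z_j<2z_{\lfloor(i+j)/2\rfloor}$ for all distinct $i,j\in[\kappa]$.
\end{definition}

The word ``distinct'' is absent from \cite{omidi}. Without it, $i=j=1$ gives
$2z_1<2z_1$, and the theorem there is vacuous. Taking $(i,j)=(1,2)$ and
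$(i,j)=(k-1,k+1)$ in Definition~\ref{def:concave}, the latter as in the proof
of \cite[Lemma~1]{omidi}, gives
\begin{equation}\label{eq:increasing}
0<z_1-z_2<z_2-z_3<\dots<z_{\kappa-1}-z_\kappa .
\end{equation}

\section{Second Difference Maximization with Two Scores}\label{sec:search}
Fix $s\ge3$ and $t\ge1$. The \emph{grid} of an interval $(l,u]$ is a sequence
$l=k_1<k_2<\cdots$ ending at $u$, chosen by a fixed rule, that cuts the
interval into $\min\{s,u-l\}$ segments whose lengths differ by at most one. We
consider two scores for the segment $(k_{i-1},k_i]$:
\begin{align}
\text{coarse score:}\quad
&\hat R_{k_{i-1}}-2\hat R_{k_i}+\hat R_{k_{i+1}},\label{eq:coarse}\\
\text{unit-step score:}\quad
&\hat R_{k_{i-1}}-2\hat R_{k_{i-1}+1}+\hat R_{k_{i-1}+2}.\label{eq:unit}
\end{align}
Removing the hats gives the \emph{population scores}. In particular, the
population unit-step score of a segment is $\Delta^2R_k$ at its first
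element $k$.

\begin{algorithm}[ht]
\caption{Coarse-to-fine search with a given score}\label{alg:search}
\begin{algorithmic}[1]
\State $(l,u]\gets(1,K]$
\For{$j=1,\dots,t$}
\State Form the grid of $(l,u]$.
\State Replace $(l,u]$ by a segment of largest score, breaking ties
arbitrarily.
\EndFor
\State \Return $(l,u]$
\end{algorithmic}
\end{algorithm}

With the coarse score, Algorithm~\ref{alg:search} is SEED-MAX. In that case we
assume $K>s^t$, so that every grid has $s$ segments. Only the segments with
$2\le i\le s$ have a coarse score, and only they compete, as in
\cite[Proposition~3]{omidi}. The unit-step score is our modification. With it
all segments compete, and a layer takes at most $3s$ fits instead of $s+1$.

For either score, a layer reduces a length $L$ to at most $\lceil L/s\rceil$.
Hence the output always satisfies
\begin{equation}\label{eq:width}
u-l\le\lceil (K-1)/s^t\rceil .
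\end{equation}

\section{Theoretical Analysis of the Search}\label{sec:analysis}
In our notation, the published guarantee reads as follows.

\begin{claim}[Theorem 2 of \cite{omidi}]
Assume the GC condition, and let $(\Delta R_k)_{k=1}^{k^*-1}$ be strictly
midpoint concave. Given $0<\delta\le1/(24(s-2)t)$, the interval $I$ returned by
SEED-MAX has length less than $K/s^t$ and satisfies, for all large $N$,
\begin{equation}\label{eq:claim}
\mathbb P[k^*\in I]\ge1-24(s-2)t\delta .
\end{equation}
\end{claim}

The length assertion follows from \eqref{eq:width} when $s^t$ divides $K-1$,
and otherwise holds only up to rounding. As for \eqref{eq:claim}, $\delta$ is
arbitrarily small and the required sample size is unspecified. The constant
$24(s-2)t$ therefore plays no role, and the assertion is exactly that
$\mathbb P[k^*\in I]\to1$.

To state the correction, call \emph{true grids} the $t$ grids that a successful
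run must visit: the grid of $(1,K]$, the grid of its segment containing $k^*$,
and so on. On a true grid, define $i^*$ by $k^*\in(k_{i^*-1},k_{i^*}]$, and put
$d_i:=R_{k_i}-R_{k_{i+1}}$. The population coarse score of $(k_{i-1},k_i]$ is
then $d_{i-1}-d_i$.

\begin{theorem}\label{thm:main}
Assume the GC condition. For every $\delta>0$ there is an $N_0$ such that, for
each $N\ge N_0$, the following statements about the output $(l,u]$ of
Algorithm~\ref{alg:search} hold with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] \emph{Coarse score.} If, on every true grid, $i^*$ is the unique
maximizer of $d_{i-1}-d_i$ over $2\le i\le s$, then $k^*\in(l,u]$. In
particular, this is so if, on every true grid, $i^*\le s$ and
$(d_i)_{i=1}^{i^*}$ is strictly midpoint concave.
\item[(b)] \emph{Unit-step score.} If $(\Delta R_k)_{k=1}^{k^*-1}$ is strictly
midpoint concave, then $k^*\in(l,u+1]$. If $(\Delta R_k)_{k=1}^{k^*}$ is
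strictly midpoint concave, then $k^*\in(l,u]$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in \ref{app:proof}.
\end{proof}

The unique maximizer property in (a) is the one invoked in the proof of
\cite[Proposition~2]{omidi}. The concavity condition in (a) can be met at any
depth. Indeed, each true grid only subdivides the last positive drop of the
preceding one, so on each grid the drops $d_1,\dots,d_{i^*}$ may be taken
proportional to $(i^*)^2-i^2$.

In (b), one further layer absorbs both the extra index and the rounding. This
gives the conclusion of the Claim under its own hypotheses.

\begin{corollary}\label{cor:verbatim}
Assume the hypotheses of the Claim, and let $K>2s^t$. Run $t+1$ layers with the
unit-step score, and put $I:=(l,u+1]$. Then $I$ has length less than $K/s^t$,
and \eqref{eq:claim} holds for all large $N$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(b) gives \eqref{eq:claim}. Let $L:=(K-1)/s^t\ge2$. By
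\eqref{eq:width}, the length of $I$ is at most $\lceil L/3\rceil+1$. This
equals $2$ if $L\le3$, and is less than $L/3+2$ if $L>3$. In both cases it is
at most $L<K/s^t$.
\end{proof}

The restriction $K>2s^t$ holds for the values $K=9996$, $s=10$, $t=3$ used on
real data in \cite{omidi}.

\section{A Counterexample to the Uncorrected Guarantee}\label{sec:counter}
Some correction is unavoidable, because the coarse score is misled when $k^*$
lies in the first half of an interior segment.

\begin{proposition}\label{prop:counter}
Let $s\ge3$, $t\ge1$ and $K>2s^t$, and let $k_1<\dots<k_{s+1}$ be the grid of
$(1,K]$. Choose $2\le m\le s-1$ and an integer $q$ with $1\le q\le h/2$, where
$h:=k_m-k_{m-1}\ge2$. There is a learning problem satisfying the GC condition,
with a fixed ranking, in which $k^*=k_m+q$ and $(\Delta R_k)_{k=1}^{k^*}$ is
strictly midpoint concave, but the output of SEED-MAX satisfies
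\[
\mathbb P[u\le k^*-q]\to1 .
\]
The ranking by fitted weights yields the same $R_1,\dots,R_K$ with probability
tending to one, and SEED-MAX fails in the same way.
\end{proposition}
\begin{proof}
Put $\kappa:=k_m+q$. Since $k_{m+1}-k_m\ge h-1\ge q$, we have
$\kappa\le k_{m+1}<K$. Let $\boldsymbol x$ be uniform on $\{-1,1\}^K$, and let
$\phi_j(\boldsymbol x)=x_j$, ranked by index. Take $J=1$, any $\lambda>0$, and
\[
y=\boldsymbol a^T\boldsymbol x,\qquad
a_j=\sqrt{\max\{\kappa^2-(j-1)^2,\,0\}},
\]
with the loss
$\ell(y',y)=\min\{(y'-y)^2,\,2^K\lVert\boldsymbol a\rVert^2\}$. The loss is
bounded and the sample space is finite. Thus $\epsilon_N$ is at most a constant
times the total error of the $2^K$ empirical frequencies, and the GC condition
follows from the law of large numbers.

Consider a predictor with weight vector $\boldsymbol w$. If its loss is nowhere
truncated, its risk is $\lVert\boldsymbol w-\boldsymbol a\rVert^2$. Otherwise a
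single point of mass $2^{-K}$ contributes $\lVert\boldsymbol a\rVert^2$ to the
risk. Therefore
\begin{equation}\label{eq:risk}
\min\{\lVert\boldsymbol w-\boldsymbol a\rVert^2,\lVert\boldsymbol a\rVert^2\}
\le R[\boldsymbol w^T\boldsymbol\phi]
\le\lVert\boldsymbol w-\boldsymbol a\rVert^2 .
\end{equation}
It follows that $R_k=\sum_{j>k}a_j^2$. Hence $k^*=\kappa$ and
$\Delta R_k=\kappa^2-k^2$ for $k\le\kappa$. This sequence is strictly midpoint
concave, because $i^2+j^2>2\lfloor(i+j)/2\rfloor^2$ for distinct $i,j\ge1$.

The drop $d_{m-1}$ is a sum of $h$ terms larger than $\Delta R_{k_m}$, while
$d_m$ is a sum of $q$ positive terms no larger than $\Delta R_{k_m}$. So
\[
d_{m-1}>h\,\Delta R_{k_m}\ge2q\,\Delta R_{k_m}\ge2d_m>0,
\]
and $d_i=0$ for $i>m$. The population score $d_{m-1}-d_m$ of $(k_{m-1},k_m]$
thus exceeds the scores $d_m,0,\dots,0$ of all later segments. By
Lemma~\ref{lem:order} in \ref{app:proof}, with probability tending to one the
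first layer already sets $u\le k_m=k^*-q$, and later layers cannot increase
$u$.

Finally, \eqref{eq:chain} gives $R[\hat{\boldsymbol g}_K]\to R_K=0$ in
probability. By \eqref{eq:risk}, the fitted weights tend to $\boldsymbol a$ in
probability. Since $a_1>\dots>a_\kappa>0$ and the other entries vanish, the
learned ranking begins with $1,\dots,\kappa$ with probability tending to one.
Every such ranking has the risks $R_k$ computed above, and
Lemma~\ref{lem:order} applies as before.
\end{proof}

For a small instance, take $K=7$, $s=3$, $t=1$ and $k^*=4$. The risks are
$(34,19,7,0,0,0,0)$ and the grid is $1,3,5,7$. The segments $(1,3]$ and $(3,5]$
have population coarse scores $20$ and $7$, so the segment containing $k^*$
loses, however one might score the ends of the grid. The population unit-step
scores of the three segments are $3,7,0$, and select it correctly.

This instance locates one gap in \cite{omidi}. Proposition~2 there applies
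Lemma~1 to a grid, but the concavity that the lemma needs does not pass to
grids: here $(d_1,d_2,d_3)=(27,7,0)$. A second gap is that the lemma needs
concavity up to $k^*$, and assumes it only up to $k^*-1$. For the risks
$(11,5,1,0,0)$ we have $k^*=4$, and the drops $(6,4,1)$ are strictly midpoint
concave, yet $(\Delta^2R_2,\Delta^2R_3,\Delta^2R_4)=(2,3,1)$ peaks at $k^*-1$.
With $s=4$ and $t=1$, this also shows that $u+1$ cannot be replaced by $u$ in
the first half of Theorem~\ref{thm:main}(b).

\section{Conclusion}\label{sec:conclusion}
For large samples, SEED-MAX makes the choices dictated by the population risks,
and one uniform estimate proves this for all layers at once. Those choices can
be wrong under the published hypotheses. They are right if concavity holds on
the searched grids, and right to within one index if segments are scored by
unit-step differences. Like the original statement, these results are
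asymptotic. They do not contradict the experiments in \cite{omidi}, and we do
not claim that the unit-step score performs better at practical sample sizes.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
All the probability in the proof is contained in one lemma.

\begin{lemma}\label{lem:order}
Under the GC condition, with probability tending to one, every segment selected
by Algorithm~\ref{alg:search}, with either score, has the largest population
score among the competing segments of its grid.
\end{lemma}
\begin{proof}
There are finitely many rankings and indices. We can therefore fix constants
$B<\infty$ and $\gamma>0$, independent of the ranking, such that each
$\boldsymbol g_k^*$ has a weight matrix with
$\lVert\boldsymbol W\rVert_F^2\le B$, and any two unequal numbers of the form
$R_i-2R_j+R_k$ differ by at least $\gamma$. By the definitions of the two
minimizers, for every $k$,
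\begin{equation}\label{eq:chain}
R_k-\epsilon_N\le R[\hat{\boldsymbol g}_k]-\epsilon_N\le\hat R_k
\le\hat R[\boldsymbol g_k^*]+\frac{\lambda B}{N}
\le R_k+\epsilon_N+\frac{\lambda B}{N}.
\end{equation}
So every score is within $4(\epsilon_N+\lambda B/N)$ of its population value.
With probability tending to one this is less than $\gamma/2$, and then all
strict inequalities between population scores hold for the empirical scores
too.
\end{proof}

Choose $N_0$ so that the event of Lemma~\ref{lem:order} has probability at
least $1-\delta$ for all $N\ge N_0$, and work on that event.

\medskip
\noindent\emph{Part (a).} The search starts on the first true grid. On a true
grid it must select the unique population maximizer, which is the segment
containing $k^*$, and so it moves to the next true grid. After $t$ layers,
$k^*\in(l,u]$. For the special case, \eqref{eq:increasing} shows that
$d_{i-1}-d_i$ is positive and strictly increasing for $2\le i\le i^*$. It
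vanishes for $i>i^*$ because $k_{i^*}\ge k^*$. Hence $i^*$ is the unique
maximizer.

\medskip
\noindent\emph{Part (b).} Let $(\Delta R_k)_{k=1}^{\kappa}$ be strictly
midpoint concave, where $\kappa$ is $k^*-1$ or $k^*$. By \eqref{eq:increasing},
$\Delta^2R_k$ is positive and strictly increasing for $2\le k\le\kappa$. By the
definition of $k^*$, it is positive at $k^*$ and zero afterwards. We show that
\[
l<k^*\qquad\text{and}\qquad u\ge\kappa
\]
hold throughout the search, which proves both assertions. They hold for
$(1,K]$. Suppose that they hold for $(l,u]$, and let $(l',u']$ be the selected
segment. The first segment has population score $\Delta^2R_{l+1}>0$. Hence
$\Delta^2R_{l'+1}>0$, and so $l'<k^*$. If $u'<\kappa$, then $u'<u$, and the
next segment has the larger population score
$\Delta^2R_{u'+1}>\Delta^2R_{l'+1}$, a contradiction. Thus $u'\ge\kappa$.
\hfill\qed

\medskip
Lemma~\ref{lem:order} also shows that the first condition in (a) is necessary
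up to ties. Fix the ranking, and suppose that on some true grid $i^*$ is not a
maximizer of $d_{i-1}-d_i$ over $2\le i\le s$. On the event of the lemma,
SEED-MAX loses $k^*$ at that grid or earlier, so its success probability tends
to zero.

\end{document}
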